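\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\Ax}{\mathbf{A}_{x,t-1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\nrm}[1]{\lVert #1\rVert_2}

\begin{document}
\title{A Short Proof of the Stochastic Regret Bound for Online Filtering Over Expanding Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
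\maketitle

\begin{abstract}
Graph filters can be trained online to predict the signal at nodes that join a growing network, even when the edges of these nodes are known only through a random model. Das and Isufi bounded the regret of such a filter by splitting it into three sums and invoking the regret theorem for online gradient descent. We give a short, self-contained proof that needs neither step. One expansion of a square compares the prediction errors of any two admissible filters, and a one-line induction controls the regularizer. The argument shows that the bound holds at each incoming node separately, and hence also against time-varying reference filters. We further clarify the role of the initial filter and show that the term measuring the distance to the deterministic learner can be removed.
\end{abstract}

\begin{IEEEkeywords}
Expanding graphs, graph filters, online learning, regret bounds.
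\end{IEEEkeywords}

\section{Introduction}

A graph filter estimates the value at a node by combining the data found within a few hops of it \cite{sandryhaila,isufi}. Its number of parameters is independent of the size of the graph, so it remains usable as nodes are added. In a recommender system, for instance, a filter can predict the ratings of a new user from those of similar users. The difficulty is that these similarities may be unknown when the prediction is due.

Das and Isufi \cite{das2024} address this by drawing the missing edges from a stochastic attachment model and running online gradient descent on the expected loss. Their main result \cite[Thm.~1]{das2024} bounds the regret of this learner against a fixed filter that sees the true edges. The proof writes the regret as three sums. The first requires an estimate of the distance between the mean and the true attachment, the second a Lipschitz estimate for the loss, and the third the regret theorem for projected online gradient descent \cite{zinkevich,orabona}. We know of no other proof.

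The related literature falls into three groups. \textit{Methods with known attachment} include online kernel regression \cite{shen} and the precursor \cite{das2022} of \cite{das2024}, whose guarantee also rests on the gradient descent theorem. \textit{Methods with stochastic attachment} include filter design for a single incoming node \cite{dasone} and, more recently, filter updates trained by reinforcement learning \cite{gao}. The latter work does not revisit the regret bound. Lastly, \textit{analyses of regularized online learning} exploit the fact that a quadratic penalty keeps the iterates bounded. We borrow this observation, and the induction that proves it, from Kivinen, Smola, and Williamson \cite{kivinen}; see also \cite[App.~B]{tarres}. There it is a preliminary to a convergence analysis. Here it is all we need to know about the dynamics of the learner.

This paper makes three contributions:
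\begin{enumerate}
\item We prove the bound of \cite{das2024}, with its constants and for every learning rate, using only the triangle and Cauchy--Schwarz inequalities. The new observation is that the attachment terms of the bound cover the gap in prediction error between \emph{any} two admissible filters, with a margin that pays for the regularizer. The decomposition and the three ingredients above are then unnecessary.
\item The proof yields an inequality for every single node, of which the regret bound is the average.
\item We show that the bound needs a condition on the initial filter, which is implicit in \cite{das2024}. In two supplements, not used in the main proof, we treat arbitrary initial filters and remove the distance between the two learners from the bound.
\end{enumerate}

Sec.~\ref{sec:pf} recalls the model. Sec.~\ref{sec:det} bounds the norm of the deterministic filter, and Sec.~\ref{sec:sto} presents the regret bound and its supplements. Sec.~\ref{sec:con} concludes. The whole proof of the main theorem consists of Proposition~\ref{prop} and Appendix~\ref{app:thm}.

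\section{Problem Formulation}\label{sec:pf}

We use the model of \cite{das2024}. A graph $\cG_0$ on $N_0$ nodes receives new nodes $v_1,\ldots,v_T$, one at a time. After $t$ arrivals, the graph $\cG_t$ has $N_t=N_0+t$ nodes and adjacency matrix $\bA_t$. The attachment vector $\ba_t\in\mathbb{R}^{N_{t-1}}$ lists the weights of the edges from $\cG_{t-1}$ to $v_t$.

A \emph{deterministic} learner sees $\ba_t$ before it predicts. A \emph{stochastic} learner instead supposes that the edges appear independently, the $n$th with probability $[\bp_t]_n$ and weight $[\bw_t]_n$. The modelled attachment thus has mean and covariance
\begin{equation}\label{eq:model}
\bq_t=\bw_t\circ\bp_t,\qquad
\bS_t=\operatorname{diag}\big(\bw_t^{\circ2}\circ\bp_t\circ(\mathbf{1}-\bp_t)\big),
\end{equation}
where $\circ$ denotes the entrywise product. The true $\ba_t$ need not follow this model.

\subsection{Filtering at the Incoming Node}
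Let $\bx_{t-1}$ be the signal on $\cG_{t-1}$ and $x_t$ the value at $v_t$. A filter with coefficients $\bh\in\mathbb{R}^K$ estimates $x_t$ by $\ba_t^\top\Ax\bh$, where
\begin{equation}
\Ax=[\bx_{t-1},\bA_{t-1}\bx_{t-1},\ldots,\bA_{t-1}^{K-1}\bx_{t-1}].
\end{equation}

\subsection{Online Filter Updates}
Each learner has a loss of the form $f_t(\bh)+\mu\nrm{\bh}^2$, where $f_t$ measures the prediction error and $\mu>0$. Given a learning rate $\eta>0$, put $\theta=2\eta\mu$ and $\bg_t=\nabla f_t(\bh(t-1))$. The projected gradient step is
\begin{equation}\label{eq:update}
\bh(t)=\Pi_{\cH}\big((1-\theta)\bh(t-1)-\eta\bg_t\big),
\end{equation}
where $\cH=\{\bh:\nrm{\bh}\le H\}$ with $H>0$. Projecting on this ball never lengthens a vector, so for $\theta\le1$,
\begin{equation}\label{eq:shrink}
\nrm{\bh(t)}\le(1-\theta)\nrm{\bh(t-1)}+\eta\nrm{\bg_t}.
\end{equation}

\smallskip\noindent\textbf{Problem statement}: \textit{Bound the excess loss of the stochastic learner over a fixed filter $\bh^\star\in\cH$ that predicts with the true attachments.}

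\section{Deterministic Online Filtering}\label{sec:det}

The deterministic filters $\bh^d(t)$ follow \eqref{eq:update} for the loss
\begin{equation}\label{eq:ld}
l_t^d(\bh)=\tfrac12(\ba_t^\top\Ax\bh-x_t)^2+\mu\nrm{\bh}^2 .
\end{equation}
Its first term has gradient $r_t(\bh)\Ax^\top\ba_t$, where $r_t(\bh)=\ba_t^\top\Ax\bh-x_t$ is the residue.

\smallskip\noindent\textbf{Norm analysis.} We work under the four assumptions of \cite{das2024}, each imposed for all $t$.
\begin{assumption}\label{as1}
The vector $\ba_t$ has at most $M_{\max}$ non-zero entries.
\end{assumption}
\begin{assumption}\label{as2}
The entries of $\ba_t$ and $\bw_t$ have magnitude at most $w_h$.
\end{assumption}
\begin{assumption}\label{as3}
All filters belong to $\cH$.
\end{assumption}
\begin{assumption}\label{as4}
The residue obeys $|r_t(\bh)|\le R$ for $\bh\in\cH$.
\end{assumption}
As in \cite{das2024}, the constants $Y$, $C$, and $L_d$ satisfy
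\begin{equation}\label{eq:const}
\begin{gathered}
\nrm{\Ax\bh}\le Y\quad\text{for }\bh\in\cH,\\
\nrm{\Ax^\top\ba_t}\le C,\qquad L_d=RC+2\mu H.
\end{gathered}
\end{equation}
The bounds $R$ and $Y$ are stated there for a generic filter $\bh$, and we use them on the whole of $\cH$. About $L_d$ we use only that $L_d\ge2\mu H$.

Define
\begin{equation}
\beta=w_hY\sqrt{M_{\max}},\qquad \rho=\frac{R\beta}{2\mu H}.
\end{equation}
Since $\nrm{\ba_t}\le w_h\sqrt{M_{\max}}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:beta}
H\nrm{\Ax^\top\ba_t}=\max_{\bh\in\cH}|\ba_t^\top\Ax\bh|\le\beta .
\end{equation}
The induction of \cite{kivinen} now applies.

\begin{proposition}\label{prop}
Let Assumptions \ref{as1}--\ref{as4} hold and let $\nrm{\bh^d(0)}\le\rho$. Then, for all $t\ge0$,
\begin{equation}\label{eq:prop}
\mu H\nrm{\bh^d(t)}\le\frac{R\beta}{2}+\frac{\eta}{2}L_d^2 .
\end{equation}
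\end{proposition}
\noindent\textit{Proof.} If $\theta>1$, the left side is at most $\mu H^2\le2\eta\mu^2H^2\le\eta L_d^2/2$. If $\theta\le1$, Assumption~\ref{as4} and \eqref{eq:beta} give $\eta\nrm{\bg_t}\le\eta R\beta/H=\theta\rho$, so \eqref{eq:shrink} yields
\begin{equation}\label{eq:rec}
\nrm{\bh^d(t)}\le(1-\theta)\nrm{\bh^d(t-1)}+\theta\rho .
\end{equation}
By induction $\nrm{\bh^d(t)}\le\rho$, and $\mu H\rho=R\beta/2$.\qed

\section{Stochastic Online Filtering}\label{sec:sto}

The stochastic filters $\bh^s(t)$ follow \eqref{eq:update} for the mean of the loss \eqref{eq:ld} under the model \eqref{eq:model}, which is
\begin{equation}\label{eq:ls}
\begin{split}
l_t^s(\bh)={}&\tfrac12(\bq_t^\top\Ax\bh-x_t)^2\\
&+\tfrac12(\Ax\bh)^\top\bS_t\Ax\bh+\mu\nrm{\bh}^2 .
\end{split}
\end{equation}

\smallskip\noindent\textbf{Regret analysis.} The regret against $\bh^\star\in\cH$ is
\begin{equation}
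R_{s,T}(\bh^\star)=\sum_{t=1}^T\big[l_t^s(\bh^s(t-1))-l_t^d(\bh^\star)\big].
\end{equation}
With $\bar\sigma_t^2=\max_n[\bp_t]_n(1-[\bp_t]_n)$, we collect the attachment terms of \cite[Thm.~1]{das2024} in
\begin{equation}\label{eq:Phi}
\begin{split}
\Phi_t={}&w_h^2Y^2\big(\nrm{\bp_t}^2+M_{\max}\big)\\
&+2Rw_hY\sqrt{\nrm{\bp_t}^2+M_{\max}}+w_h^2Y^2\bar\sigma_t^2,
\end{split}
\end{equation}
and we write $\delta_t=\nrm{\bh^s(t-1)-\bh^d(t-1)}$ for the distance between the learners.

\begin{theorem}\label{thm}
Let Assumptions \ref{as1}--\ref{as4} hold, and let $\bh^d(0)=\mathbf{0}$ or, more generally, $\nrm{\bh^d(0)}\le\rho$. For every $\eta>0$, every $\bh^\star\in\cH$, and every $t$,
\begin{equation}\label{eq:step}
l_t^s(\bh^s(t-1))-l_t^d(\bh^\star)\le\Phi_t+L_d\delta_t+\frac{\eta}{2}L_d^2 .
\end{equation}
In particular, the bound of Das and Isufi holds:
\begin{equation}\label{eq:main}
\frac{R_{s,T}(\bh^\star)}{T}\le\frac1T\sum_{t=1}^T(\Phi_t+L_d\delta_t)
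+\frac{\nrm{\bh^\star}^2}{2\eta T}+\frac{\eta}{2}L_d^2 .
\end{equation}
\end{theorem}
\noindent\textbf{Proof}: Given in Appendix~\ref{app:thm}.\qed

\smallskip
Theorem~\ref{thm} compares with the original statement as follows.
\begin{itemize}
\item The display in \cite[Thm.~1]{das2024} has the last two terms of \eqref{eq:main} multiplied by $T$. The smaller bound \eqref{eq:main} is the one derived in the appendix of that paper, and it implies the displayed one.
\item The term $\nrm{\bh^\star}^2/(2\eta T)$ is superfluous. Moreover, \eqref{eq:step} allows a different reference filter at every node.
\item The proof never uses that either learner predicts well. Accordingly, \eqref{eq:main} is a statement about bounded loss rather than about learning. The deterministic regret bound \cite[Prop.~1]{das2024} is a separate result, which we neither use nor reprove.
\end{itemize}

\begin{remark}[The initial filter]\label{rem}
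In \cite{das2024}, the quantity $\nrm{\bh^\star}^2$ comes from the gradient descent theorem, where it stands for $\nrm{\bh^\star-\bh^d(0)}^2$. The statement there thus presupposes a zero start, although the algorithms are pre-trained.

Some condition on the start is necessary. Let both learners start at any non-zero $\bh(0)\in\cH$, and take $\eta<\nrm{\bh(0)}^2/(2\mu H^2)$. Let $T=1$ and $x_1=0$, and give $v_1$ a single edge of weight $w_h=\varepsilon$. Then $Y$ does not depend on $\varepsilon$, and we may take $R=\varepsilon Y$ and $C=\varepsilon Y/H$. The optimal filter $\bh^\star=\mathbf{0}$ has zero loss, so the regret is at least $\mu\nrm{\bh(0)}^2$. As $\varepsilon\to0$, the right side of \eqref{eq:main} tends to $2\eta\mu^2H^2$, which is smaller. Hence zero is the only start for which \eqref{eq:main} holds for all node sequences and learning rates.

Our condition also covers pre-training with the same loss. Suppose $\bh^d(0)$ minimizes over $\cH$ an average $F$ of losses \eqref{eq:ld} whose samples obey Assumption~\ref{as4} and \eqref{eq:beta}. Scaling $\bh^d(0)$ down cannot decrease $F$, so $\nabla F(\bh^d(0))^\top\bh^d(0)\le0$. This gives $2\mu\nrm{\bh^d(0)}^2\le(R\beta/H)\nrm{\bh^d(0)}$, that is, $\nrm{\bh^d(0)}\le\rho$.
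\end{remark}

For an arbitrary start, the argument of \cite{das2024} gives \eqref{eq:main} with $\nrm{\bh^\star-\bh^d(0)}^2$ in place of $\nrm{\bh^\star}^2$. The recursion \eqref{eq:rec} recovers this variant too, in a sharper form.

\begin{corollary}\label{cor:start}
Under Assumptions \ref{as1}--\ref{as4} and for any $\bh^d(0)\in\cH$, the bound \eqref{eq:main} holds with $\nrm{\bh^\star}^2$ replaced by $(\nrm{\bh^\star}-\nrm{\bh^d(0)})^2$. In particular, it holds unchanged if $\nrm{\bh^d(0)}\le2\nrm{\bh^\star}$.
\end{corollary}
\noindent\textbf{Proof}: Given in Appendix~\ref{app:start}.\qed

\smallskip
The distance $\delta_t$ is left uncontrolled in \cite{das2024}. It disappears if we apply \eqref{eq:shrink} to the stochastic learner itself.

\begin{corollary}\label{cor:dist}
Under Assumptions \ref{as1}--\ref{as4}, for $2\eta\mu\le1$ and any $\bh^s(0)\in\cH$,
\begin{equation}\label{eq:nodist}
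\frac{R_{s,T}(\bh^\star)}{T}\le\frac1T\sum_{t=1}^T\Phi_t+\frac{H\nrm{\bh^s(0)}}{2\eta T}.
\end{equation}
\end{corollary}
\noindent\textbf{Proof}: Given in Appendix~\ref{app:dist}.\qed

\section{Conclusion}\label{sec:con}

We derived the stochastic regret bound of Das and Isufi from two elementary facts: admissible filters make bounded predictions, and the quadratic penalty keeps the online filter small. The bound holds node by node, and its proof needs no regret theory. This also explains why it does not vanish as the graph grows, since its attachment terms accommodate the worst admissible prediction. A natural next step is to seek smaller bounds under assumptions that tie the attachment model to the true edges.

\appendices

\section{Proof of Theorem \ref{thm}}\label{app:thm}

Put $\alpha_t=w_hY\nrm{\bp_t}$ and $\nu_t=w_h^2Y^2\bar\sigma_t^2$, so that
$\Phi_t=\alpha_t^2+\beta^2+2R\sqrt{\alpha_t^2+\beta^2}+\nu_t$.
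Fix $t$, and write
\[
\bh=\bh^s(t-1),\qquad \by=\Ax\bh .
\]
The two predictions to be compared are $u=\bq_t^\top\by$ and $u^\star=\ba_t^\top\Ax\bh^\star$. From $\nrm{\by}\le Y$ and \eqref{eq:model} we get $|u|\le\alpha_t$ and $\by^\top\bS_t\by\le\nu_t$. Also $|u^\star|\le\beta$ by \eqref{eq:beta}, and $|x_t|=|r_t(\mathbf{0})|\le R$. Hence
\[
\tfrac12(u-x_t)^2-\tfrac12(u^\star-x_t)^2
\le\tfrac12u^2+x_t(u^\star-u)
\]
is at most $\frac12\alpha_t^2+R(\alpha_t+\beta)$, and therefore
\begin{equation}\label{eq:compare}
\begin{split}
l_t^s(\bh)-l_t^d(\bh^\star)\le{}&\tfrac12(\alpha_t^2+\nu_t)+R(\alpha_t+\beta)\\
&+\mu\nrm{\bh}^2-\mu\nrm{\bh^\star}^2 .
\end{split}
\end{equation}
By $\nrm{\bh}\le H$, the triangle inequality, and Proposition~\ref{prop},
\[
\mu\nrm{\bh}^2\le\mu H\big(\delta_t+\nrm{\bh^d(t-1)}\big)
\le L_d\delta_t+\frac{R\beta}{2}+\frac{\eta}{2}L_d^2 .
\]
Finally, Cauchy--Schwarz and $1+\frac94\le4$ give $\alpha_t+\frac32\beta\le2\sqrt{\alpha_t^2+\beta^2}$, so
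\begin{equation}\label{eq:margin}
\tfrac12(\alpha_t^2+\nu_t)+R(\alpha_t+\beta)+\frac{R\beta}{2}\le\Phi_t .
\end{equation}
The last three displays prove \eqref{eq:step}. Averaging over $t$ gives \eqref{eq:main}.\qed

\section{Proof of Corollary \ref{cor:start}}\label{app:start}

Let $b=\nrm{\bh^\star}$ and $z_0=\nrm{\bh^d(0)}$. Inequalities \eqref{eq:compare} and \eqref{eq:margin} hold for any start, and
$\mu\nrm{\bh^s(t-1)}^2\le\mu\nrm{\bh^d(t-1)}^2+2\mu H\delta_t$. It therefore suffices to show
\begin{equation}\label{eq:suff}
\begin{split}
\sum_{t=1}^T\mu\big(&\nrm{\bh^d(t-1)}^2-b^2\big)\\
&\le\frac{(z_0-b)^2}{2\eta}+T\Big(\frac{R\beta}{2}+\frac{\eta}{2}L_d^2\Big).
\end{split}
\end{equation}
If $\theta>1$ then $\mu H^2\le\eta L_d^2/2$, and if $\rho>H$ then $\mu H^2\le R\beta/2$. In both cases \eqref{eq:suff} is immediate.

Otherwise, define $z_t=(1-\theta)z_{t-1}+\theta\rho\in[0,H]$, so that $\nrm{\bh^d(t)}\le z_t$ by \eqref{eq:rec}. We apply the usual telescoping step \cite{zinkevich} to this scalar sequence. With $z=z_{t-1}$,
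\begin{align*}
z^2-b^2-\rho^2&=2(z-b)(z-\rho)-(z-b-\rho)^2\\
&\le2(z-b)(z-\rho)\\
&=\frac{(z-b)^2-(z_t-b)^2}{\theta}+\theta(z-\rho)^2 .
\end{align*}
Multiply by $\mu$ and sum over $t$. Since $\mu/\theta=1/(2\eta)$, $\mu\rho^2\le\mu H\rho=R\beta/2$, and $\mu\theta(z-\rho)^2\le\mu\theta H^2\le\eta L_d^2/2$, we obtain \eqref{eq:suff}.\qed

\section{Proof of Corollary \ref{cor:dist}}\label{app:dist}

In the notation of Appendix~\ref{app:thm}, the stochastic learner has
\[
\bg_t=(u-x_t)\Ax^\top\bq_t+\Ax^\top\bS_t\by .
\]
Maximizing $\bg_t^\top\bh'$ over $\bh'\in\cH$ gives $H\nrm{\bg_t}\le(\alpha_t+R)\alpha_t+\nu_t$. Put $n_t=\nrm{\bh^s(t)}$ and multiply \eqref{eq:shrink} by $H/(2\eta)$ to get
\[
\mu Hn_{t-1}\le\frac{H(n_{t-1}-n_t)}{2\eta}+\frac{\alpha_t^2+R\alpha_t+\nu_t}{2}.
\]
As $\mu n_{t-1}^2\le\mu Hn_{t-1}$, the right side of \eqref{eq:compare} is at most
\[
\alpha_t^2+\nu_t+R\big(\tfrac32\alpha_t+\beta\big)+\frac{H(n_{t-1}-n_t)}{2\eta}.
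\]
The first three terms add up to at most $\Phi_t$, because $\frac32\alpha_t+\beta\le2\sqrt{\alpha_t^2+\beta^2}$. Averaging over $t$ proves \eqref{eq:nodist}.\qed

\begin{thebibliography}{11}

\bibitem{sandryhaila}
A.~Sandryhaila and J.~M.~F. Moura, ``Discrete signal processing on graphs,'' \emph{IEEE Trans. Signal Process.}, vol.~61, no.~7, pp. 1644--1656, 2013.

\bibitem{isufi}
E.~Isufi, F.~Gama, D.~I. Shuman, and S.~Segarra, ``Graph filters for signal processing and machine learning on graphs,'' \emph{IEEE Trans. Signal Process.}, 2024.

\bibitem{das2024}
B.~Das and E.~Isufi, ``Online graph filtering over expanding graphs,'' arXiv:2409.07204, 2024.

\bibitem{zinkevich}
M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. Int. Conf. Machine Learning}, 2003, pp. 928--936.

\bibitem{orabona}
F.~Orabona, ``A modern introduction to online learning,'' arXiv:1912.13213, 2019.

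\bibitem{shen}
Y.~Shen, G.~Leus, and G.~B. Giannakis, ``Online graph-adaptive learning with scalability and privacy,'' \emph{IEEE Trans. Signal Process.}, vol.~67, no.~9, pp. 2471--2483, 2019.

\bibitem{das2022}
B.~Das and E.~Isufi, ``Online filtering over expanding graphs,'' in \emph{Proc. Asilomar Conf. Signals, Systems, and Computers}, 2022, arXiv:2301.06898.

\bibitem{dasone}
B.~Das and E.~Isufi, ``Graph filtering over expanding graphs,'' in \emph{Proc. IEEE Data Science and Learning Workshop}, 2022, arXiv:2203.08058.

\bibitem{gao}
Z.~Gao, B.~Das, and E.~Isufi, ``Stochastic sequential decision making over expanding networks with graph filtering,'' arXiv:2603.19501, 2026.

\bibitem{kivinen}
J.~Kivinen, A.~J. Smola, and R.~C. Williamson, ``Online learning with kernels,'' \emph{IEEE Trans. Signal Process.}, vol.~52, no.~8, pp. 2165--2176, 2004.

\bibitem{tarres}
P.~Tarr\`es and Y.~Yao, ``Online learning as stochastic approximation of regularization paths,'' arXiv:1103.5538, 2011.

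\end{thebibliography}
\end{document}
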